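# Dilation bounds on the expectation of convex functions with applications to recourse approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing a random vector by conditional means gives the Jensen lower bound on the expectation of a convex function. We show that these scenarios can be chosen so that a slight dilation of them gives an upper bound, for all convex functions at once. For $\delta\le 1/4$ and any centrally symmetric distribution on $\mathbb R^m$ with finite mean, dilation by $1/(1-\delta)$ suffices, with a scenario distribution of entropy at most $(1+o(1))\frac m2\log\frac1\delta$ as $m\to\infty$. The normal distribution shows that this is optimal. Without symmetry the same entropy suffices if the scenarios are dilated by $1/(1-2\delta)$ and reflected with probability $\delta$. The number of scenarios is finite when the support is bounded. We apply this to convex multistage models with independent noise, and with integer decisions that precede the noise, act additively on it, and have linear costs and only bound constraints. Using recent work on vector balancing, we show that integrality costs at most a further dilation by $1+10\tau$, where $\tau$ is the largest total variation of the density along an integer column. The factors do not depend on the dimension, the horizon or the costs.

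**Keywords** Convex order · Jensen approximation · Total variation · Stochastic programming · Discrete approximations · Integrality gap

**Mathematics Subject Classification** 90C15 · 90C11 · 60E15

## 1 Introduction

Let $\varphi$ be a convex function on $\mathbb R^m$, and let $\omega$ be a random vector with mean zero. When $\mathbb E\varphi(\omega)$ cannot be computed, one often replaces $\omega$ by a *Jensen approximation* $\xi=\mathbb E[\omega\mid J]$. Here $J$ is a label with countably many values, possibly randomized, and the values of $\xi$ are called scenarios. Always $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\omega)$. We will obtain an upper bound from the *same* scenarios, by dilating them.

Romeijnders, van der Vlerk and Klein Haneveld [19] proved an a priori error bound for the Jensen approximation on a grid. They valued it because it makes a separate, expensive upper bound unnecessary. They also found that one analysis covers both the discretization of the noise and the integrality of decisions. Their bounds are sums over the coordinates of a Lipschitz constant times a total variation term. They therefore need a density and a Lipschitz cost, and they concern two stages.

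Here we measure errors on the noise rather than on the cost. Write $X\preceq Y$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all Lipschitz convex $\varphi$. Let $H$ denote Shannon entropy, with natural logarithms, so that $e^{H(\xi)}$ is the effective number of scenarios. Consider the worst-case quantity

$$
H^*(m,\delta):=\sup_{\omega}\ \inf_{\xi}\Big\{H(\xi):\ \xi\preceq\omega\preceq\frac{\xi}{1-\delta}\Big\},
$$

where $\xi$ is discrete and $\omega$ ranges over all integrable random vectors in $\mathbb R^m$ that are symmetric, that is, distributed as $-\omega$. Our main result is that, for $0<\delta\le1/4$,

$$
\frac m2\log\frac1\delta\ \le\ H^*(m,\delta)\ \le\ \Big(\frac m2+2\Big)\log\frac1\delta+C\sqrt\ell\log\ell,
\qquad \ell:=m\log\frac e\delta. \tag{1}
$$

Throughout, $C$ denotes an absolute constant whose value may change. The ratio of the two bounds tends to one as $m\to\infty$, uniformly in $\delta$. The lower bound comes from the normal distribution, which is thus asymptotically the hardest one to bracket.

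Theorem 1 also counts the scenarios. For example, in fixed dimension and for fixed $\delta$, it reduces $n$ equally likely scenarios to $O(\log^2n)$. It extends to asymmetric distributions if scenarios may be reflected with small probability.

Because these relations hold exactly in convex order, they apply to costs that are not Lipschitz or take the value $+\infty$, and they pass through any number of independent stages. They also combine with a dilation bound for integer decisions that are taken before the noise, act additively on it, and have linear costs and only bound constraints. That bound depends on a *maximum* of total variations. It rests on the vector balancing results of [6, 8, 10], for which we claim no credit.

Section 1.1 lists some facts on the convex order. Section 2 contains the central estimate, for finite distributions, and Sect. 3 proves (1) and its asymmetric version. Section 4 treats recourse models and discusses earlier work, and Sect. 5 concludes. For the applications, the statement of Theorem 1 is all that is needed from Sects. 2 and 3.

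### 1.1 Properties of the convex order

Let $\mathcal C$ be the set of Lipschitz convex functions $\varphi\ge0$ with $\varphi(0)=0$.

**Lemma 1** *Let all random vectors below be integrable.*

(i) *If $X\preceq Y$, then $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for all lower semicontinuous convex $\varphi:\mathbb R^m\to(-\infty,\infty]$.*

(ii) *If $\mathbb EX=\mathbb EY$, it suffices to verify $X\preceq Y$ on $\mathcal C$.*

(iii) *Let $\varphi\in\mathcal C$ and $0<t\le1$. Then $\varphi(ty)\le t\varphi(y)$. If $B=-B$ is compact and convex and $d\in tB$, then*
$$\varphi\big((1-t)(y+d)\big)\le\varphi(y)+t\max_B\varphi .$$

(iv) *If $r\ge0$ and $Y\preceq r\omega$ is independent of $\omega$, then $\omega+Y\preceq(1+r)\omega$. For centered normal $\omega$, the factor $1+r$ may be replaced by $\sqrt{1+r^2}$.*

*Proof* This is given in the Appendix. □

## 2 Splittings and monotone maps

In this section $\pi$ is a probability distribution with finite support $\mathcal X\subset\mathbb R^m$, and $X$ has distribution $\pi$. For a nonzero measure $\nu$ on $\mathcal X$, let $|\nu|$ be its mass and $b(\nu)$ its barycenter.

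**Definition 1** A map $\Lambda:\mathcal X\to\mathbb R^m$ is *monotone* if $\langle\Lambda(x)-\Lambda(x'),x-x'\rangle\ge0$ for all $x,x'$. For such a map put $\Gamma(0)=0$ and

$$
\Gamma(\nu):=\int\langle\Lambda(x),x-b(\nu)\rangle\,d\nu
=\frac1{2|\nu|}\iint\langle\Lambda(x)-\Lambda(x'),x-x'\rangle\,d\nu\,d\nu\ \ge0 .
$$

If $\Lambda$ selects subgradients of $\varphi$, then $\Gamma(\nu)$ bounds the loss caused by moving $\nu$ to its barycenter. We first find a large piece of $\pi$ on which this loss is small. The proof perturbs a density in linear directions, an idea akin to Eldan's stochastic localization [5].

**Proposition 1** *Let $\Lambda$ be monotone and $0<\delta\le1/4$. There is a probability distribution $\rho$ with*

$$
\Gamma(\rho)\le\delta\,\Gamma(\pi)\qquad\text{and}\qquad\rho\le M\pi,\qquad M:=\delta^{-m/2}\exp(C\sqrt\ell\log\ell).
$$

*Proof* If $\Gamma(\pi)=0$, take $\rho=\pi$. Otherwise scale $\Lambda$ so that $\Gamma(\pi)=1$. Let $\gamma=1+\sqrt\ell>2$ and $\alpha=\gamma/(\gamma-1)\in(1,2)$. With expectations taken under $\pi$, define for $s>0$

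$$
G(s):=\max_{r:\mathcal X\to[0,\infty)}\Big\{s\,\mathbb Er-\Gamma(r\pi)-\frac1\alpha\mathbb Er^\alpha\Big\}.
$$

The maximum is attained. It is positive, since $\Gamma$ vanishes on point masses.

Fix $s$ and a maximizer $r$. Translating $x$ and $\Lambda$ does not change $\Gamma$, so assume $\mathbb E[rX]=\mathbb E[r\Lambda]=0$. Put $q(x)=\langle\Lambda(x),x\rangle$. For $h$ supported on $\{r>0\}$ and small $|t|$,

$$
\Gamma\big((r+th)\pi\big)=\mathbb E[(r+th)q]-t^2\,\frac{\langle\mathbb E[hX],\mathbb E[h\Lambda]\rangle}{\mathbb E[r+th]} .
$$

The first-order condition is $r^{\alpha-1}=s-q$ on $\{r>0\}$. Multiplying by $r$ and taking expectations gives

$$
s\,\mathbb Er-\Gamma(r\pi)=\mathbb Er^\alpha=\gamma G(s). \tag{2}
$$

With $h=r^{1-\alpha/2}g$, the second-order condition reads

$$
\big\langle\mathbb E[g\,r^{1-\alpha/2}X],\ \mathbb E[g\,r^{1-\alpha/2}\Lambda]\big\rangle\le\frac{\alpha-1}2\,\mathbb Er\ \mathbb Eg^2,\qquad g\in L^2(\pi).
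$$

The left-hand side is a quadratic form in $g$ with trace $\mathbb E[r^{2-\alpha}q]$. It vanishes on a subspace of codimension at most $m$, so it has *at most $m$ positive eigenvalues*. Hence

$$
s\,\mathbb Er^{2-\alpha}-\mathbb Er=\mathbb E[r^{2-\alpha}q]\le\frac{m(\alpha-1)}2\,\mathbb Er .
$$

By Cauchy–Schwarz, $(\mathbb Er)^2\le\mathbb Er^{2-\alpha}\,\mathbb Er^\alpha$. Using (2) and $\gamma(\alpha-1)=\alpha$, we obtain

$$
s\,\mathbb Er\le\Big(1+\frac{m(\alpha-1)}2\Big)\mathbb Er^\alpha=\Big(\gamma+\frac{\alpha m}2\Big)G(s).
$$

The function $G$ is convex, and $G'(s)=\mathbb Er$ wherever it is differentiable. Therefore $s^{-\gamma-\alpha m/2}G(s)$ is non-increasing.

At $s_0=1+1/\gamma$, constant functions $r$ show that $\gamma G(s_0)\ge\gamma^{-\gamma}$. So a maximizer $r$ at $s=\delta$ satisfies

$$
\mathbb Er^\alpha\ge\delta^\gamma(\gamma+1)^{-\gamma}(\delta/s_0)^{\alpha m/2}.
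$$

Let $\rho=r\pi/\mathbb Er$. By (2), $\Gamma(\rho)\le\delta$ and $\mathbb Er\ge\mathbb Er^\alpha/\delta$. Monotonicity gives

$$
q(x)+\Gamma(\rho)=\int\langle\Lambda(x)-\Lambda(x'),x-x'\rangle\,d\rho(x')\ge0 .
$$

Thus $q\ge-\delta$, and $r\le(2\delta)^{\gamma-1}$ by the first-order condition. Altogether,

$$
\frac r{\mathbb Er}\le(2\gamma+2)^\gamma(s_0/\delta)^{\alpha m/2}\le(2\gamma+2)^\gamma e^{\sqrt\ell/2}\,\delta^{-m/2}\le M. \qquad\square
$$

The next step is to remove the dependence on $\Lambda$.

**Definition 2** A *splitting* $\sigma$ of $\pi$ is a finite family of nonzero measures $\pi_j$, called parts, with sum $\pi$. Its *regression map* is

$$
P_\sigma(x):=\sum_j\frac{\pi_j(x)}{\pi(x)}\,b(\pi_j).
$$

Draw the label $J=j$ with probability $\pi_j(X)/\pi(X)$. Then $\xi=b(\pi_J)$ is a Jensen approximation of $X$, and $P_\sigma(X)=\mathbb E[\xi\mid X]$. Consequently

$$
P_\sigma(X)\preceq\xi\preceq X. \tag{3}
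$$

We treat two cases together.

- In the *general case*, $\kappa=1-2\delta$ and $\varepsilon$ is an independent sign with $\mathbb P\{\varepsilon=-1\}=\delta$.
- In the *symmetric case*, the distribution is symmetric, $\kappa=1-\delta$ and $\varepsilon\equiv1$.

**Proposition 2** *Let $0<\delta\le1/4$, and suppose that $\pi(x)\ge p>0$ on $\mathcal X$. In either case there is a convex combination $P$ of regression maps of splittings with at most*

$$
N_1:=\delta^{-m/2}\exp(C\sqrt\ell\log\ell)\,\log(e/p)
$$

*parts, such that $\kappa X\preceq\varepsilon P(X)$.*

*Proof* We use a convex cone of pairs $(\Lambda,u)$. In the general case, $\Lambda(x)\in\partial\psi(x)$ for a finite convex function $\psi$, and

$$
u(x)=\psi(-x)-\psi(x)+2\langle\Lambda(x),x\rangle .
$$

In the symmetric case, $\Lambda$ is odd and monotone, and $u(x)=\langle\Lambda(x),x\rangle$. In both cases $u\ge0$ and

$$
\Gamma(\nu)\le\int u\,d\nu, \tag{4}
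$$

where $\nu$ is required to be symmetric in the symmetric case. Indeed, there $b(\nu)=0$. In the general case, integrate the subgradient inequality

$$
\langle\Lambda(x),x-x'\rangle\le\psi(-x')-\psi(x)+2\langle\Lambda(x),x\rangle
$$

with respect to $\nu\otimes\nu/|\nu|$.

We claim that each pair admits a splitting with at most $N_1$ parts such that

$$
\mathbb E\langle\Lambda(X),X-P_\sigma(X)\rangle=\sum_j\Gamma(\pi_j)\le\delta\,\mathbb Eu(X), \tag{5}
$$

with $P_\sigma$ odd in the symmetric case. If $\bar u:=\mathbb Eu(X)=0$, one part suffices by (4). Otherwise put

$$
w=\frac1{8m},\qquad\delta_1=\frac\delta{1+4w},\qquad u_i=w\bar u(1+w)^i .
$$

Divide $\mathcal X$ into the levels $\mathcal X_0=\{u\le u_0\}$ and $\mathcal X_i=\{u_{i-1}<u\le u_i\}$, $i\ge1$. Since $u\le\bar u/p$, at most $Cm\log(8m/p)$ levels are nonempty. Moreover, $\sum_i\pi(\mathcal X_i)u_i\le(1+2w)\bar u$.

On level $i$, start from the restriction $\nu$ of $\pi$ to $\mathcal X_i$. Apply Proposition 1 to $\nu/|\nu|$ with parameter $\delta_1$. By (4), this gives $\rho\le M\nu/|\nu|$ with $\Gamma(\rho)\le\delta_1u_i$. Remove the part $|\nu|\rho/M$ from $\nu$. In the symmetric case, remove instead $|\nu|\rho/(2M)$ and its mirror image. These two parts have the same value of $\Gamma$, and the remainder stays symmetric.

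Each removal multiplies the remaining mass by $1-1/M$. After $\lceil M\log(1/(w\delta_1))\rceil$ repetitions, that mass is at most $w\delta_1\pi(\mathcal X_i)$. Keep the remainder as a last part, and estimate it by (4). Summing over the levels,

$$
\sum_j\Gamma(\pi_j)\le\delta_1(1+w)(1+2w)\bar u\le\delta\bar u .
$$

As $\delta_1^{-m/2}\le2\delta^{-m/2}$, there are at most $N_1$ parts. This proves the claim.

The maps $P_\sigma$ of splittings with at most $N_1$ parts form a compact set, because the contribution of a part tends to zero with its mass. The odd ones among them also form a compact set. Apply the minimax theorem [20] to the convex hull of the relevant set and the cone of pairs. It yields a single convex combination $P$ with

$$
\mathbb E\langle\Lambda(X),X-P(X)\rangle\le\delta\,\mathbb Eu(X)\qquad\text{for all pairs }(\Lambda,u). \tag{6}
$$

Now let $\varphi$ be Lipschitz and convex, and choose $g(x)\in\partial\varphi(\kappa x)$. Put $F_\pm=\mathbb E\varphi(\pm\kappa X)$ and $L_\pm=\mathbb E\varphi(\pm P(X))$. Then

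$$
F_+-L_+\le\mathbb E\langle g(X),\kappa X-P(X)\rangle. \tag{7}
$$

In the symmetric case, the right-hand side is unchanged when $g$ is replaced by its odd part. That part is monotone, so (6) gives $F_+\le L_+$.

In the general case, use (6) with $\psi=\varphi(\kappa\,\cdot)$ and $\Lambda=\kappa g$. Together with (7) this gives $\kappa(F_+-L_+)\le\delta(F_--F_+)$. The same argument applies to $\varphi(-\,\cdot)$, so

$$
(1-\delta)F_+-\delta F_-\le\kappa L_+,\qquad(1-\delta)F_--\delta F_+\le\kappa L_- .
$$

Add these with weights $1-\delta$ and $\delta$, and divide by $\kappa$. The result is $F_+\le(1-\delta)L_++\delta L_-$, as required. □

## 3 Dilation bounds

To obtain a single Jensen approximation from Proposition 2, we discretize $\omega$ and sample splittings. Both steps displace points slightly. In the convex order such displacements cannot be ignored, however small their probability. Section 3.1 shows how to charge them to the tails of $\omega$ itself. We prove the main theorem in Sect. 3.2 and its optimality in Sect. 3.3.

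### 3.1 Layers of a distribution

For $k\ge1$ and $a\in\mathbb R^m$, define

$$
q_k(a):=\max\big\{u\ge0:\ \mathbb P\{|\langle a,\omega\rangle|\ge u\}\ge2^{-k}\big\},
$$

$$
B_k:=\{x:\ |\langle a,x\rangle|\le q_k(a)\text{ for all }a\}.
$$

The sets $B_k$ are symmetric, compact and convex, and they increase with $k$. They are symmetric versions of floating bodies; see [1].

**Lemma 2** *For every integrable $\omega$,*

(i) $\mathbb P\{\omega\notin mB_k\}\le em2^{-k}$ *for all $k\ge1$, and*

(ii) $\sum_{k\ge1}2^{-k}\max_{B_k}\varphi\le2\,\mathbb E[\varphi(\omega)+\varphi(-\omega)]$ *for all $\varphi\in\mathcal C$.*

*Proof* (i) Let $Y_0,\dots,Y_n$ be independent copies of $\omega$, where $n+1=2^k$. Choose among them a basis of their span of maximal volume. By Cramer's rule, every other vector has coefficients in $[-1,1]$ in this basis. So at most $m$ indices $i$ satisfy $Y_i\notin m\operatorname{conv}\{\pm Y_j:j\ne i\}$. By exchangeability, this happens for $i=0$ with probability at most $m2^{-k}$.

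On the other hand, suppose that $Y_0=y\notin mB_k$. Choose $a$ with $|\langle a,y\rangle|>mq_k(a)$. With probability at least $(1-2^{-k})^n\ge1/e$, all $j\ge1$ satisfy $m|\langle a,Y_j\rangle|<|\langle a,y\rangle|$. In that event $y\notin m\operatorname{conv}\{\pm Y_j:j\ge1\}$. Comparing the two estimates proves (i).

(ii) Let $h_k=\max_{B_k}\varphi$ be attained at $x$, and let $a\in\partial\varphi(x)$. If $|\langle a,y\rangle|\ge q_k(a)$, the subgradient inequality gives $\varphi(y)+\varphi(-y)\ge h_k$. So $\varphi(\omega)+\varphi(-\omega)\ge h_k$ with probability at least $2^{-k}$. With $h_0=0$, the expectation is therefore at least

$$
\sum_k(h_k-h_{k-1})2^{-k}=\tfrac12\sum_k2^{-k}h_k. \qquad\square
$$

### 3.2 Dilating the Jensen approximation

**Theorem 1** *Let $\omega$ be an integrable random vector in $\mathbb R^m$ with mean zero, let $0<\delta\le1/4$, and put*

$$
N:=\delta^{-m/2-2}\exp(C\sqrt\ell\log\ell),\qquad\ell=m\log(e/\delta).
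$$

*There is a Jensen approximation $\xi$ such that*

$$
\xi\preceq\omega\preceq\Theta\xi, \tag{8}
$$

*where $\Theta=\varepsilon/(1-2\delta)$ and $\varepsilon$ is an independent sign with $\mathbb P\{\varepsilon=-1\}=\delta$. If $\omega$ is symmetric, $\xi$ can be chosen so that (8) holds with $\Theta=1/(1-\delta)$. In both cases:*

(i) *for every $\beta\in(0,1/2]$, a set of at most $N\log^2(1/\beta)$ scenarios has probability at least $1-\beta$;*

(ii) $H(\xi)\le\log N$;

(iii) *if $\omega$ is bounded, then $\xi$ has finitely many scenarios;*

(iv) *if $\omega$ has finitely many values, each of probability at least $p\in(0,1/2]$, then $\xi$ has at most $N\log^2(1/p)$ scenarios.*

*Proof* Set

$$
t=\frac\delta{100m^2},\qquad\eta=\frac t{8m},\qquad\vartheta=8emt,\qquad\delta_0=\delta-\frac\delta{2m},\qquad S=3(5/\eta)^m .
$$

Then $\delta_0+2\vartheta+2t\le\delta$. Let $\kappa_0$ and $\varepsilon_0$ be the constant and the sign of Proposition 2 for the parameter $\delta_0$.

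*Step 1: blocks.* Let $K_k=2mB_k$ and $K_0=\emptyset$. By Lemma 2(i), the layers $D_k=K_k\setminus K_{k-1}$ carry all the probability, and

$$
\mu_k:=\mathbb P\{\omega\in D_k\}\le2em2^{-k}. \tag{9}
$$

The usual volume argument, in the span of $K_k$, divides $D_k$ into at most $(5/\eta)^m$ Borel cells, such that two points of one cell differ by an element of $\eta K_k$. Keep the lexicographically positive part of each cell, add the mirror images, and treat the origin as a cell of its own. This gives a mirror-invariant partition of $D_k$ into at most $S$ such cells.

Let $\bar\omega$ be the conditional mean of $\omega$ on its cell. On the event $\{\omega\in D_k\}$,

$$
\bar\omega\in K_k,\qquad\omega-\bar\omega\in\eta K_k=\tfrac t4B_k. \tag{10}
$$

For $g\ge0$, let *block* $(k,g)$ consist of the points $x$ with

$$
S^{-g-1}\mu_k<\mathbb P\{\omega\in D_k,\ \bar\omega=x\}\le S^{-g}\mu_k .
$$

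Given the layer and a nonempty block, $\bar\omega$ has a distribution $\pi$ with at most $S$ atoms, each of probability at least $S^{-2}$. It is symmetric if $\omega$ is.

*Step 2: splitting a block.* Apply Proposition 2 to $\pi$, with $\delta_0$ and $p=S^{-2}$. Draw $n=\lceil2m^2\eta^{-2}\log(4mS)\rceil$ splittings independently according to the weights in $P$. Their parts, each multiplied by $1/n$, form one splitting. Its regression map $\hat P$ is the average of the $n$ sampled maps.

A basis of maximal volume in $K_k$ gives coordinates in which $K_k$ contains the unit $\ell_1$-ball of its span and lies in the unit cube. All sampled maps take values in $K_k$. By Hoeffding's inequality, the probability that some coordinate of some $\hat P(x)-P(x)$ exceeds $\eta/m$ in absolute value is at most $2mS\exp(-n\eta^2/(2m^2))<1$. So we can fix a sample with

$$
\hat P(x)-P(x)\in\eta K_k=\tfrac t4B_k\qquad\text{for all atoms }x. \tag{11}
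$$

We have $n\le\delta^{-2}\ell^C$, $\log S\le\ell^C$ and $\delta_0^{-m/2}\le2\delta^{-m/2}$. Hence this splitting has at most

$$
N_2:=\delta^{-m/2-2}\exp(C\sqrt\ell\log\ell)
$$

parts. Let the label $J$ record $k$, $g$ and the part, drawn given $\bar\omega$ as in Sect. 2. Then $\xi=\mathbb E[\omega\mid J]$ is the barycenter of that part, and $\xi\preceq\omega$.

*Step 3: comparison with an error term.* Let $\varphi\in\mathcal C$ and $h_k=\max_{B_k/4}\varphi$. Put $\kappa'=(1-t)^2\kappa_0\ge1/4$. Conditionally on a block in layer $k$,

$$
\begin{aligned}
\mathbb E\varphi(\kappa'\omega)&\le\mathbb E\varphi\big((1-t)\kappa_0\bar\omega\big)+th_k\\
&\le\mathbb E\varphi\big((1-t)\varepsilon_0P(\bar\omega)\big)+th_k\\
&\le\mathbb E\varphi\big(\varepsilon_0\hat P(\bar\omega)\big)+2th_k\\
&\le\mathbb E\varphi(\varepsilon_0\xi)+2th_k .
\end{aligned}
$$

The first and third inequalities follow from Lemma 1(iii), with (10) and (11). The second is Proposition 2, and the fourth is (3).

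Now take unconditional expectations, and write $F_\pm=\mathbb E\varphi(\pm\kappa'\omega)$ and $L_\pm=\mathbb E\varphi(\pm\xi)$. These are finite. By (9) and Lemma 2(ii), applied to $\varphi(\cdot/4)$, we have $\sum_k\mu_kh_k\le4em(F_++F_-)$. Therefore

$$
F_+\le\mathbb E\varphi(\varepsilon_0\xi)+\vartheta(F_++F_-). \tag{12}
$$

*Step 4: removing the error term.* In the symmetric case $F_+=F_-$, so $(1-2\vartheta)F_+\le L_+$. Since $(1-2\vartheta)\kappa'\ge1-\delta$, Lemma 1(iii) gives $\mathbb E\varphi((1-\delta)\omega)\le L_+$.

In the general case, add (12) to its analogue for $\varphi(-\,\cdot)$. This gives $(1-2\vartheta)(F_++F_-)\le L_++L_-$. Substituting in (12),

$$
(1-2\vartheta)F_+\le(1-\delta_2)L_++\delta_2L_-,\qquad\delta_2:=(1-2\vartheta)\delta_0+\vartheta\le\delta-2t .
$$

Multiply by $c=(1-\delta)/(1-\delta_2)\le1$ and use Lemma 1(iii):

$$
\mathbb E\varphi\big(c(1-2\vartheta)\kappa'\omega\big)\le(1-\delta)L_++\delta L_- .
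$$

On $[0,1/4]$, the function $\theta(u)=(1-2u)/(1-u)$ satisfies $\theta\le1$ and $\theta'\le-1$. As $1-2\delta_2=(1-2\vartheta)(1-2\delta_0)$, it follows that

$$
c(1-2\vartheta)\kappa'=(1-\delta)(1-t)^2\theta(\delta_2)\ge(1-\delta)\big(\theta(\delta_2)-2t\big)\ge(1-\delta)\theta(\delta)=1-2\delta .
$$

Hence $\mathbb E\varphi((1-2\delta)\omega)\le\mathbb E\varphi(\varepsilon\xi)$. In both cases, (8) follows from Lemma 1(ii).

*Step 5: counting.* The layer index exceeds $k$ with probability at most $em2^{-k}$, and the block index exceeds $g$ with probability at most $S^{-g}$. So $C\log(2m)\log^2(1/\beta)$ blocks carry probability at least $1-\beta$, which proves (i). The two indices have means at most $C\log(2m)$ and $C$. Their joint entropy is thus at most $C\log\ell$, which proves (ii).

For (iii), let $K$ be the convex hull of the support and its mirror image. Cover the support by finitely many sets $y+K/4$, with $y$ in the support. Each has positive probability. For every $a$, one of them satisfies $|\langle a,\cdot\rangle|\ge\frac12\max_K\langle a,\cdot\rangle$ throughout. Hence $K\subset2B_k$ for large $k$. So only finitely many layers occur, each with finitely many nonempty blocks.

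For (iv), all values of $\omega$ lie in $B_k$ once $2^{-k}\le p$, and a nonempty block has $S^{-g}\ge p$. So at most $C\log^2(1/p)$ blocks occur. □

*Remark 1* If $\omega$ has no atoms, the label need not be randomized. Each cell of Step 1 is shared among finitely many labels. By Lyapunov's convexity theorem, these shares can be replaced by disjoint subsets with the same masses and means. Then $\xi$ consists of the conditional means on a partition of $\mathbb R^m$.

### 3.3 The normal distribution as worst case

**Theorem 2** *Let $\omega$ be standard normal in $\mathbb R^m$ and $0<\delta<1$. Every discrete $\xi$ with $\xi\preceq\omega\preceq\xi/(1-\delta)$ satisfies $H(\xi)\ge\frac m2\log\frac1\delta$. Together with Theorem 1, this proves (1).*

*Proof* Strassen's theorem [21] states that $X\preceq Y$ if and only if some coupling has $\mathbb E[Y\mid X]=X$. So there is a coupling with $\mathbb E[\omega\mid\xi]=\xi$, and another with $\mathbb E[\xi\mid\omega]=(1-\delta)\omega$. Under these couplings, $\mathbb E\|\omega-\xi\|_2^2$ equals

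$$
m-\mathbb E\|\xi\|_2^2\qquad\text{and}\qquad(2\delta-1)m+\mathbb E\|\xi\|_2^2,
$$

respectively. The sum is $2\delta m$, so one of the two is at most $\delta m$. The Gaussian rate–distortion inequality [4] states that every coupling satisfies $H(\xi)\ge\frac m2\log\big(m/\mathbb E\|\omega-\xi\|_2^2\big)$. □

*Remark 2* The count in Theorem 1(iv) is sharp in the same sense for symmetric distributions. Replace each normal coordinate by its conditional mean on $m$ equally likely intervals. Then $p=m^{-m}$, and the mean squared change of $\omega$ is $o(m)$. For fixed $\delta\le1/4$, the proof above and the triangle inequality in $L^2$ show that $\delta^{-m/2}e^{-o(m)}$ scenarios are needed. By Theorem 1(iv), $\delta^{-m/2}e^{o(m)}$ suffice.

*Example 1* For asymmetric distributions, Theorem 1(iv) fails without reflection. Let $u_1,\dots,u_n$ be equally spaced on the unit circle, with $n\ge3$. Let $\omega\in\mathbb R^3$ equal each $(u_i,1)$ with probability $n^{-3}$, and $0$ otherwise. Dilations are now about the mean $(0,0,n^{-2})$.

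Suppose that $\xi\preceq\omega$ has finitely many scenarios, and that its dilation by $1/(1-\delta)$ dominates $\omega$, where $\delta\le1/2$. The nonzero scenarios have the form $(hy,h)$ with $h>0$ and $\|y\|_2\le1$. The convex hull of all scenarios contains each point $((1-\delta)u_i,\,1-\delta+\delta n^{-2})$. So for each $i$ some $y$ has $\langle y,u_i\rangle\ge1-n^{-2}$, and hence $\|y-u_i\|_2\le\sqrt2/n$. The $u_i$ are at least $4/n$ apart, so $n$ scenarios are needed. With reflection, $O(\log^2n)$ suffice for fixed $\delta$.

*Remark 3* The analogous problem for sets asks for a polytope between $(1-\delta)K$ and a convex body $K$. Improving on Barvinok [2], Naszódi, Nazarov and Ryabogin [15] need $e^{O(m)}\delta^{-(m-1)/2}$ vertices when $K$ has its centroid at the origin. For symmetric $K$ and fixed $\delta\le1/4$, we obtain $e^{o(m)}\delta^{-m/2}$. To see this, apply Theorem 1(iv), with parameter $\delta-\delta/m$, to the uniform distribution on a symmetric $(\delta/m)K$-net of $K$ with at most $2(3m/\delta)^m$ points. The convex hull of the scenarios is the required polytope.

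## 4 Approximations of recourse models

Recourse models are hard to solve because of multidimensional integrals and because of integer decisions. We treat the first difficulty in Sect. 4.1 and the second in Sect. 4.2, and we combine the results in Sect. 4.3. All noise vectors are integrable and have mean zero, since means can be moved into the deterministic data.

### 4.1 Discrete approximations of continuous recourse functions

Consider the recourse function

$$
Q(z)=\mathbb Ev(\omega-z),\qquad v(s)=\min\{qy:\ Wy\ge s,\ y\ge0\},
$$

and its Jensen approximation $\tilde Q(z)=\mathbb Ev(\xi-z)$.

The classical upper bounds move the probability in each cell to the extreme points of that cell [3, 7, 12]. Maggioni and Pflug [13] use such convex order bounds for multistage models, and [14] is a recent survey. Quantization theory gives convergence rates for lower and upper approximations in terms of distances between distributions [9, 16]. The nested distance does the same for scenario trees, with error of order $n^{-1/m}$ per stage for $n$ branches and Lipschitz costs [17]. The grid bound of [19] is of second order in the mesh width. We know of no earlier distribution-free count for a Jensen approximation whose dilation is an upper bound.

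If $v>-\infty$, then (8) and Lemma 1(i) give

$$
\mathbb Ev(\xi-z)\le Q(z)\le\mathbb Ev(\Theta\xi-z).
$$

This does not require complete recourse. For symmetric $\omega$, the two bounds come from the same program with two different right-hand sides. When $v$ is finite, we also get an a priori bound in terms of the expected cost of the noise.

**Corollary 1** *Let $\xi$ be as in Theorem 1. For all $q$ and $W$ such that $v$ is finite, and all $z$,*

$$
0\le Q(z)-\tilde Q(z)\le2\delta\,\mathbb E[v(\omega)+v(-\omega)].
$$

*In the symmetric case the upper bound is $\delta\,\mathbb Ev(\omega)$.*

*Proof* The function $v$ is sublinear. Hence $Q(z)\le\mathbb Ev(\kappa\omega-z)+(1-\kappa)\mathbb Ev(\omega)$, with $\kappa=1-2\delta$ or $1-\delta$. By (8), the first term on the right is at most $\tilde Q(z)$ in the symmetric case. In general it is at most $(1-\delta)\tilde Q(z)+\delta\,\mathbb Ev(-\xi-z)$. Finally, $v(-\xi-z)\le v(\xi-z)+2v(-\xi)$ and $\mathbb Ev(-\xi)\le\mathbb Ev(-\omega)$. □

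### 4.2 Rounding integer decisions

**Definition 3** The *total variation* of a density $f$ on $\mathbb R^m$ *along* $a\in\mathbb R^m$ is

$$
|\Delta|_af:=\sup_{h>0}h^{-1}\|f(\cdot+ha)-f\|_1 .
$$

For a coordinate vector $a$, this is at most the expected total variation of the conditional density used in [19]. For a normal density with covariance matrix $\Sigma$, it equals $(\frac2\pi a^\top\Sigma^{-1}a)^{1/2}$.

Guo, Fang and Lu [8] used directional total variation to prove the Komlós conjecture. The next lemma is a version for densities of the argument of Karingula and Lovett [10].

**Lemma 3** *Let $f$ be a density on $\mathbb R^d$ with finite mean $b$. Suppose that $\|f(\cdot+6a_j)-f\|_1\le2/3$ for $j=1,\dots,n$. Then there are signs $\chi_j$ such that $b+\sum_j\chi_ja_j\in\operatorname{conv}\{f>0\}$.*

*Proof* This is given in the Appendix. □

Ercan [6] develops vector balancing in convex order, and the passage from signs to rounding is due to Lovász, Spencer and Vesztergombi [11]. We derive the form that we need.

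**Proposition 3** *Let $\omega$ have density $f$, let $A$ have columns $a_1,\dots,a_n$, and suppose that $\tau:=\max_j|\Delta|_{a_j}f<\infty$. For every $x\in\mathbb R^n$ there is a random vector $X$ with $X_j\in\{\lfloor x_j\rfloor,\lceil x_j\rceil\}$ such that*

$$
\mathbb EX=x\qquad\text{and}\qquad A(x-X)\preceq10\tau\omega .
$$

*Proof* We may assume $A\ne0$, so that $\tau>0$. Let $\zeta=10\tau\omega$. We first show that for every Lipschitz convex $\varphi$ and every $c\in\mathbb R^n$, some sign vector $\chi$ satisfies

$$
\varphi(A\chi)+\langle c,\chi\rangle\le\mathbb E\varphi(\zeta). \tag{13}
$$

A shift by $6a_j$ changes the density of $\zeta$ by at most $3/5$ in $L^1$. Append to $\zeta$ an independent centered normal coordinate. If its variance is large, a shift by $6(a_j,c_j)$ changes the joint density by less than $2/3$. Put $\psi(y,s)=\varphi(y)+s$.

Fix $\beta>0$. Take $k$ independent copies of the extended vector, and condition on the event that the average of their $\psi$-values is at most $\mathbb E\varphi(\zeta)+\beta$. This event is a convex set, and its probability tends to one as $k\to\infty$. For large $k$, Lemma 3 therefore applies to the conditioned density and the $kn$ vectors obtained by placing each $(a_j,c_j)$ in each copy.

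All copies have the same conditional mean $b_k$, and $b_k\to0$. In at least one copy, the resulting signs satisfy

$$
\psi\big(b_k+(A\chi,\langle c,\chi\rangle)\big)\le\mathbb E\varphi(\zeta)+\beta .
$$

Letting $k\to\infty$ and then $\beta\to0$ proves (13).

By the minimax theorem, one distribution of $\chi$ satisfies (13) in expectation for all $(\varphi,c)$. Thus $\mathbb E\chi=0$ and $A\chi\preceq\zeta$. The same holds for every subset of the columns.

After an integer translation, $x\in[0,1]^n$. Suppose first that $2^Kx$ is integral. For $k=K,\dots,1$, consider the coordinates that are currently odd multiples of $2^{-k}$. Draw signs $\chi^k$ for these columns as above, with zeros elsewhere, and subtract $2^{-k}\chi^k$. This ends at $X\in\{0,1\}^n$ with $\mathbb EX=x$. By convexity,

$$
\mathbb E\varphi\big(A(x-X)\big)\le\sum_{k=1}^K2^{-k}\,\mathbb E\varphi(A\chi^k)+2^{-K}\varphi(0)\le\mathbb E\varphi(\zeta).
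$$

General $x$ follows by compactness of the set of distributions on $\{0,1\}^n$. □

### 4.3 Multistage mixed-integer models

An initial continuous decision $y_0\in Y_0$ is followed by $T$ stages. In stage $t$:

1. an integer vector $x_t$ is chosen, at cost $c_tx_t$, from a bounded box $I_t$ with integer vertices;
2. the noise $\omega_t\in\mathbb R^{m_t}$ is observed, leaving the net demand $s_t=\omega_t-A_tx_t$;
3. a continuous recourse decision $y_t\in Y_t$ is chosen.

There is a further cost $\Phi(y_0,s_1,y_1,\dots,s_T,y_T)$. The matrices $A_t$ are arbitrary real matrices. We assume that

(A1) the vectors $\omega_1,\dots,\omega_T$ are independent,

(A2) the sets $Y_t$ are nonempty, compact and convex, and

(A3) $\Phi$ is proper, lower semicontinuous and convex.

Infinite values of $\Phi$ express constraints, which may link all stages. Batch ordering with inventories carried between stages is an example.

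Write $h$ for the history before stage $t$. Starting from $V_T=\Phi$, define

$$
U_t(h,s)=\min_{y\in Y_t}V_t(h,s,y),\qquad
V_{t-1}(h)=\min_{x\in I_t\text{ integer}}\big\{c_tx+\mathbb EU_t(h,\omega_t-A_tx)\big\}.
$$

The optimal value is $Z[\omega_t]:=\min_{Y_0}V_0$, where the brackets indicate the whole noise sequence. Let $R[\omega_t]$ be the corresponding value without integrality. The function $\Phi$ has an affine minorant, so by Fatou's lemma and compactness all functions in the recursion are lower semicontinuous. In the relaxation they are also convex.

**Theorem 3** *Assume (A1)–(A3). If $A_t\ne0$, suppose that $\omega_t$ has a density whose largest total variation $\tau_t$ along a column of $A_t$ is finite. Otherwise put $\tau_t=0$. Let $\lambda_t=1+10\tau_t$, and let $\xi_t$ and $\Theta_t$ be given by Theorem 1, independently over the stages. Then*

$$
R[\xi_t]\ \le\ R[\omega_t]\ \le\ Z[\omega_t]\ \le\ R[\lambda_t\omega_t]\ \le\ R[\lambda_t\Theta_t\xi_t].
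$$

*If $\omega_t$ is normal, one may take $\lambda_t=(1+100\tau_t^2)^{1/2}$.*

*Proof* By backward induction and Lemma 1(i), $R$ is monotone in each noise vector with respect to $\preceq$. This gives the first and last inequalities. The second is immediate.

For the third, let $U_t'$ and $V_t'$ belong to the relaxation with noise $\lambda_t\omega_t$. Suppose that $V_t\le V_t'$, which holds for $t=T$. Then $U_t\le U_t'$. Fix $h$ and $x\in I_t$, and round $x$ to $X\in I_t$ by Proposition 3, independently of $\omega_t$. Lemma 1(iv) gives

$$
\omega_t-A_tX=\omega_t+A_t(x-X)-A_tx\ \preceq\ \lambda_t\omega_t-A_tx .
$$

Since $\mathbb EX=x$ and $U_t'(h,\cdot)$ is convex,

$$
V_{t-1}(h)\le\mathbb E\big[c_tX+U_t'(h,\omega_t-A_tX)\big]\le c_tx+\mathbb EU_t'(h,\lambda_t\omega_t-A_tx).
$$

Minimizing over $x$ gives $V_{t-1}\le V_{t-1}'$, which completes the induction. □

*Example 2* The order of $\lambda_t-1$ cannot be improved in general. Let $T=1$, $A_1=1$ and $I_1=[0,1]$. Let $\omega$ be uniform on $[-r,r]$, so that $\tau=1/r$. For $\lambda\ge1$, let $\Phi=0$ if $|s+\frac12|\le\lambda r$, and $\Phi=\infty$ otherwise. Then $R[\lambda\omega]$ is finite, as $x=\frac12$ shows. However, $Z[\omega]=\infty$ unless $\lambda\ge1+\tau/2$.

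**Corollary 2** *Consider $\min\{cx+Q(Ax-b):x\in I\text{ integer}\}$, where $I$ is a bounded box with integer vertices and $v$ is finite. Let $\omega$ have a symmetric density, with $\tau<\infty$ as in Proposition 3, and let $\xi$ be given by the symmetric case of Theorem 1. Then*

$$
0\le Z[\omega]-R[\xi]\le(10\tau+\delta)\,\mathbb Ev(\omega).
$$

*Proof* Theorem 3 and sublinearity of $v$ give $Z[\omega]\le R[\omega]+10\tau\,\mathbb Ev(\omega)$. Now apply Corollary 1. □

*Remark 4* The total variation bounds for integer models in [18, 19, 22] sum over the rows, and their constants depend on the recourse data. The factor in Corollary 2 has neither feature. However, those papers treat integer decisions taken *after* the noise, under hard constraints. Theorem 3 does not cover that situation, so the results complement each other.

## 5 Summary and conclusions

Every integrable distribution has a Jensen approximation that becomes an upper bound in convex order after a dilation, combined with a rare reflection if the distribution is asymmetric. Its entropy is bounded in terms of the dimension and the dilation alone. For symmetric distributions, the bound is asymptotically optimal in high dimension, and the normal distribution is the worst case.

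For the multistage models of Sect. 4.3, discretization and integrality together cost only such a change of the noise. The factors are determined stage by stage and do not grow with the horizon.

Three limitations remain. Theorem 1 is an existence result, and we give no efficient construction. Its overhead is negligible only in high dimension; in low dimension, a grid may reach a given additive error with fewer scenarios. Finally, Theorem 3 allows no side constraints on the integer decisions.

## Appendix

*Proof of Lemma 1* (i) Such a function is the increasing limit of maxima of finitely many affine functions, so monotone convergence applies.

(ii) Subtract from $\varphi$ an affine function that supports it at the origin.

(iii) The first claim is convexity between $0$ and $y$. For the second, write $(1-t)(y+d)=(1-t)y+t\,d'$, where $d'=(1-t)d/t\in B$.

(iv) Let $\omega'$ be an independent copy of $\omega$. Conditioning on $\omega$ gives $\omega+Y\preceq\omega+r\omega'$. The latter vector is a convex combination of $(1+r)\omega$ and $(1+r)\omega'$. In the normal case it is distributed as $\sqrt{1+r^2}\,\omega$. □

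*Proof of Lemma 3* We prove the statement for densities on $\mathbb R^d\times\{0,1\}^k$, for all $k\ge0$, where the $a_j$ are padded with zeros. We use induction on $n$. For $n=0$, the mean of a distribution in finite dimension lies in the convex hull of every set of full measure.

For $n\ge1$, put $a=3a_n$ and define a density with one more binary coordinate:

$$
g(y,0)=\tfrac12\max\{f(y+a),f(y-a)\},\qquad g(y,1)=\tfrac12\min\{f(y+a),f(y-a)\}.
$$

Its mean is $(b,\beta)$, where $\beta=\frac12-\frac14\|f(\cdot+2a)-f\|_1\ge\frac13$. Sorting pairs of numbers does not increase their $\ell_1$-distance. Hence $g$ satisfies the hypothesis for $a_1,\dots,a_{n-1}$.

By induction there is a point $z=b+\sum_{j<n}\chi_ja_j$ such that $(z,\beta)$ is a convex combination of points where $g>0$. The points $(y,1)$ have total weight $\beta$, and for them both $y+a$ and $y-a$ lie in $\{f>0\}$. For the points $(y,0)$, at least one of the two does.

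So there is a number $c$ with $|c|\le1-\beta$ such that $z+ua\in\operatorname{conv}\{f>0\}$ for all $u\in[c-\beta,c+\beta]$. This interval meets $[-\frac13,\frac13]$ and has length at least $\frac23$. It therefore contains $\frac13$ or $-\frac13$, which supplies $\chi_n$. □
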